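# On the strong convergence of alternating resolvents under a maximum principle

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 47H07, 47H20

**Keywords:** Alternating projections; Resolvent operator; Completely accretive operator; Nonlinear Dirichlet form; Variational inequality

**Abstract.** Alternating resolvents of two maximal monotone operators with a common zero converge weakly when the parameters are bounded away from zero and the errors are summable. We ask whether a maximum principle, in the form of complete accretivity in $L^2(\mu)$, makes the convergence strong. For σ-finite $\mu$, it always does if and only if $\mu$ is purely atomic and, for some $\delta>0$, the atoms of measure less than $\delta$ have finite total measure. The same condition governs gradient flows of nonlinear Dirichlet forms that have a minimizer. We also consider Neumann problems with a nonnegative solution, for locally coercive convex integrands on a connected open set $\Omega\subset\mathbb R^N$. Alternating the resolvent with the projection onto the positive cone converges strongly for all such problems if and only if $N=1$ or $\Omega$ has finite measure.

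## 1. Introduction and preliminaries

Throughout, $(X,\Sigma,\mu)$ is a σ-finite measure space and $H$ is the real space $L^2(\mu)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The resolvents of a maximal monotone operator $A$ are $J^A_\beta=(I+\beta A)^{-1}$, $\beta>0$; see [1]. The indicator function of a closed convex set $K$ is $I_K$, and every resolvent of $\partial I_K$ is the projection onto $K$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

For $v,w\in H$, write $v\ll w$ if
$$\int h(v)\,d\mu\le\int h(w)\,d\mu\quad\text{for every convex } h:\mathbb R\to[0,\infty)\text{ with } h(0)=0.$$
A map $T$ is a *complete contraction* if $Tv-Tw\ll v-w$ for all $v,w$. Such a map preserves order and is nonexpansive in every $L^r$ norm, $1\le r\le\infty$. A maximal monotone operator is *completely accretive* if all its resolvents are complete contractions. This abstract form of the maximum principle is due to Bénilan and Crandall [2].

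Given maximal monotone operators $A$, $B$ and a point $x_0\in H$, the method of alternating resolvents is
$$x_{2n+1}=J^A_{\beta_n}(x_{2n}+e_n),\quad n\ge0,\tag{1}$$
$$x_{2n}=J^B_{\gamma_n}(x_{2n-1}+e_n'),\quad n\ge1.\tag{2}$$
Extending Bregman's theorem on alternating projections [3], Boikanyo and Moroşanu [4] proved that $(x_n)$ converges weakly if
$$F:=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset,\qquad \inf\beta_n>0,\quad\inf\gamma_n>0,\qquad\sum\|e_n\|+\sum\|e_n'\|<\infty.\tag{3}$$
Hundal [5] showed that strong convergence can fail even for two projections, and simpler constructions are given in [6,7]. The corresponding examples for gradient flows and proximal iterations are due to Baillon [8] and Güler [9]. Strong convergence is known under additional hypotheses such as symmetry [10,11], strong monotonicity, or compactness of a resolvent [4].

The application in [4, Example 2] is the iteration
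$$y_{n+1}=J_1^A(y_n^+),\tag{4}$$
which finds a nonnegative solution of an elliptic problem on a smooth bounded domain. Its strong convergence is deduced there from compactness. However, both maps in (4) are also complete contractions, and this property survives when compactness is lost. Can the maximum principle take the place of compactness?

The closest earlier results that we know come from nonlinear ergodic theory. Krengel and Lin [12] studied order preserving $L^1$-nonexpansive maps that decrease the $L^\infty$ norm. They showed that the iterates converge in distribution, while the Cesàro means need not converge strongly. Krengel, Lin and Wittmann [13] proved weak convergence of the iterates of $tI+(1-t)T$, $0<t<1$, for such maps $T$. These results concern general maps, and they do not decide the question for projections, resolvents or differential operators.

We show that the answer depends on the following condition.

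**(G)** *The measure $\mu$ is purely atomic, and for some $\delta>0$ the atoms of measure less than $\delta$ have finite total measure.*

For instance, the weights $\mu(\{i\})=i^{-\alpha}$ on $\{1,2,\dots\}$ satisfy (G) exactly when $\alpha\le0$ or $\alpha>1$.

In Section 3 we prove that (G) and (3) imply strong convergence for all completely accretive $A$ and $B$. We also give counterexamples for every other purely atomic measure. In Section 4 we show that, if $\mu$ is not purely atomic, every subdifferential on $\ell^2$ embeds in a completely accretive one on $H$. Hence (G) is necessary and sufficient (Theorem 4).

Section 5 returns to (4), for Neumann problems with locally coercive convex integrands. On a connected open set, strong convergence holds for all such problems with a nonnegative solution exactly when the set is one-dimensional or has finite measure.

## 2. Preliminary lemmas

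By a *trajectory* of $A$ we mean a solution of $y'+Ay\ni0$ on $[0,\infty)$. The first lemma collects the known convergence results that we use.

**Lemma 1.** (i) (see [4, Theorem 1 and Eq. (11)]) *Under (3), the sequence (1)–(2) converges weakly to a point of $F$, and $x_{n+1}-x_n\to0$.*

(ii) (see [1,10]) *Let $\Phi$ be proper, convex and lower semicontinuous, with a minimizer. Every trajectory $y$ of $\partial\Phi$ converges weakly to a minimizer. Moreover, $y(t+1)-y(t)\to0$ and $y(t+1)=\lim_k(J^{\partial\Phi}_{1/k})^ky(t)$.*

We call a proper, convex, lower semicontinuous function $\Phi:H\to(-\infty,\infty]$ a (nonlinear) *Dirichlet form* if
$$\Phi(v-q(v-w))+\Phi(w+q(v-w))\le\Phi(v)+\Phi(w)\tag{5}$$
for all $v,w\in H$ and all $q\in C^1(\mathbb R)$ with $q(0)=0$ and $0\le q'\le1$; see [2,14,15]. In our examples, (5) follows by applying to gradients, or to differences of two values, the inequality
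$$g(a-\theta(a-b))+g(b+\theta(a-b))\le g(a)+g(b),\qquad0\le\theta\le1,\tag{6}$$
which holds for every convex $g$.

**Lemma 2** (see [2]). *The subdifferential of a Dirichlet form is completely accretive.*

**Proof.** Let $v^*\in\partial\Phi(v)$ and $w^*\in\partial\Phi(w)$. The subgradient inequalities and (5) give $\langle v^*-w^*,q(v-w)\rangle\ge0$. By scaling and approximation, this holds for every nondecreasing Lipschitz $q$ with $q(0)=0$.

Let $h\ge0$ be convex with $h(0)=0$, and take $q=h_\varepsilon'$, where $h_\varepsilon$ is the Moreau envelope of $h$. Convexity yields
$$\int h_\varepsilon(v-w)\le\int h_\varepsilon\big(v-w+\beta(v^*-w^*)\big).$$
It remains to let $h_\varepsilon\uparrow h$. □

Part (i) of the next lemma is a form of the convergence in distribution found in [12].

**Lemma 3.** (i) *If $v\ll w$, and $h\in C^2(\mathbb R)$ satisfies $h(0)=h'(0)=0$ and $|h''|\le L$, then*
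$$\Big|\int h(v)-\int h(w)\Big|\le\frac L2\big(\|w\|^2-\|v\|^2\big).$$

(ii) *If $w_n\ll w$ for all $n$ and $w_n\to0$ in measure on $X$, then $\|w_n\|\to0$.*

**Proof.** For (i), use the convex functions $\frac L2r^2\pm h(r)$. For (ii), put $k_a(r)=((|r|-a)^+)^2$. For $\varepsilon,M>0$ we have
$$r^2\le[r^2-k_\varepsilon(r)]+2k_M(r)+2M^2\,1_{\{|r|>\varepsilon\}}.$$
The first two terms on the right are convex, nonnegative and zero at the origin. Hence
$$\limsup\|w_n\|^2\le\int[w^2-k_\varepsilon(w)]+2\int k_M(w).$$
Let $\varepsilon\to0$ and $M\to\infty$. □

Errors are removed by a standard argument, which goes back to Brezis and Lions [16].

**Lemma 4.** *Fix $A$ and $B$. If every sequence (1)–(2) that satisfies (3) and has zero errors converges strongly, then so does every sequence that satisfies (3).*

**Proof.** Restart the iteration at $x_{2k}$ without errors. The new sequence converges. By nonexpansivity, it stays within $\sum_{n\ge k}(\|e_n\|+\|e_n'\|)$ of the original one. Since $k$ is arbitrary, $(x_n)$ is a Cauchy sequence. □

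We end this section with the tool for our counterexamples. A *weight* is a positive function $\rho\in C^1[1,\infty)$ with $\rho'(t)\le-2t^2\rho(t)$. The product of $e^{-t^3}$ with any positive nonincreasing $C^1$ function is a weight, so weights can decay as fast as we please. Put
$$m(s)=\int_s^\infty(t-s)\rho(t)\,dt,\qquad m_2(s)=\int_s^\infty(t-s)^2\rho(t)\,dt.$$
The function $m$ is positive, decreasing and integrable. Since $2m(s)=-\int_s^\infty(t-s)^2\rho'(t)\,dt$, we have
$$m_2(s)\le s^{-2}m(s).\tag{7}$$

The idea of steering an orbit slowly along a curve is taken from [5,6]. A parameter recursion of the kind used below also appears in [7].

**Lemma 5.** *Let $A$ be maximal monotone in a Hilbert space, and let $u:[1,\infty)\to D(A)$ be a $C^2$ curve. Assume that $u''$ is bounded, that $\inf\|u(s)\|>0$, and that $u(s)\perp u(t)$ for $|s-t|\ge4$. Assume also that there are $\kappa,C>0$ and $z(s)\in Au(s)$ with*
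$$\|z(s)+\kappa m(s)u'(s)\|\le Cs^{-2}m(s),\qquad s\ge1.\tag{8}$$
*Then, for all sufficiently large $s_0$, none of the following converges strongly:*

(i) *the sequence $(J_1^A)^nu(s_0)$;*

(ii) *the trajectory of $A$ starting at $u(s_0)$;*

(iii) *the sequence $(I-A)^nu(s_0)$, in the case when $I-A$ is an everywhere defined nonexpansive map.*

**Proof.** The function $\theta(s)=m(s)+s^{-2}$ is decreasing and integrable. Below, $C$ denotes constants independent of $s_0$ and $n$.

(i) Define $s_{n+1}>s_n$ by $s_{n+1}=s_n+\kappa m(s_{n+1})$. Then $s_n\to\infty$, because $m$ is positive and continuous. Let $r_n=u(s_{n+1})+z(s_{n+1})-u(s_n)$. Taylor's formula and (8) give
$$\|r_n\|\le C(s_{n+1}-s_n)\theta(s_{n+1})\le C\int_{s_n}^{s_{n+1}}\theta.$$
Since $u(s_{n+1})=J_1^A(u(s_n)+r_n)$, it follows that $\|(J_1^A)^nu(s_0)-u(s_n)\|\le C\int_{s_0}^\infty\theta$.

(ii) Let $s'=\kappa m(s)$ and $s(0)=s_0$, so that $s(t)\to\infty$. By monotonicity and (8), the trajectory $y$ satisfies $\frac d{dt}\|y(t)-u(s(t))\|\le Cs'/s^2$ almost everywhere. Thus $\|y(t)-u(s(t))\|\le C/s_0$.

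(iii) Take $s_0\ge2$ with $\kappa m(s_0)\le1$, and put $s_{n+1}=s_n+\kappa m(s_n)$. Again $s_n\to\infty$, and
$$\|(I-A)u(s_n)-u(s_{n+1})\|\le C(s_{n+1}-s_n)\theta(s_n)\le C\int_{s_n-1}^{s_{n+1}-1}\theta.$$
Hence $\|(I-A)^nu(s_0)-u(s_n)\|\le C\int_{s_0-1}^\infty\theta$.

For large $s_0$, all three bounds are less than $\frac12\inf\|u\|$. On the other hand, $\|u(s)-u(t)\|\ge\sqrt2\inf\|u\|$ for $|s-t|\ge4$. So the Cauchy criterion fails in each case. □

## 3. Main results

We begin with the positive result. It requires no compactness, symmetry or strong monotonicity.

**Theorem 1.** *Assume that $\mu$ satisfies* (G).

(i) *If $A$ and $B$ are completely accretive maximal monotone operators and (3) holds, then the sequence (1)–(2) converges strongly to a point of $F$.*

(ii) *If $\Phi$ is a Dirichlet form with a minimizer, then every trajectory of $\partial\Phi$ converges strongly.*

**Proof.** In (i), Lemma 4 lets us assume that the errors vanish. Let $p\in F$ be the weak limit, and put $w_n=x_n-p$. All the resolvents fix $p$, so Lemma 1 gives
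$$w_{n+1}\ll w_n,\qquad w_{n+1}-w_n\to0,\qquad w_n\rightharpoonup0.\tag{9}$$
In (ii), let $p$ be the weak limit of the trajectory $y$. Then $w_n=y(n)-p$ satisfies (9), by Lemmas 1 and 2 and Fatou's lemma, and $\|y(t)-p\|$ is nonincreasing. It therefore suffices to show that (9) implies $w_n\to0$.

Weak convergence gives $w_n\to0$ on each atom. Call an atom *large* if its measure is at least $\delta$, and let $X_0$ be the union of the other atoms. Since $\mu(X_0)<\infty$, we have $w_n\to0$ in measure on $X_0$.

Fix $\varepsilon>0$ and an integer $k>\|w_0\|^2/(\delta\varepsilon^2)$. For each $n$, fewer than $k$ large atoms satisfy $|w_n|\ge\varepsilon$. Choose $k$ disjoint open subintervals of $(\varepsilon,2\varepsilon)$. For one of them, say $Q$, there are infinitely many $n$ such that $|w_n|\notin Q$ on every large atom.

Take $[a,b]\subset Q$ with $a<b$. Let $h\ge0$ be smooth and even, equal to $1$ on $[a,b]$, and zero when $|r|\notin Q$. By Lemma 3(i), the integrals $\int h(w_n)$ converge. Their limit is $0$, by the choice of $Q$ and because $\int_{X_0}h(w_n)\to0$. Hence there is $n_0$ such that
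$$\int h(w_n)<\delta\quad\text{and}\quad\|w_{n+1}-w_n\|<\sqrt\delta\,(b-a)\qquad\text{for }n\ge n_0.$$

On any large atom, the sequence $(|w_n|)_{n\ge n_0}$ thus avoids $[a,b]$, moves in steps shorter than $b-a$, and tends to zero. It must therefore lie below $a$ for all $n\ge n_0$. Since $n_0$ does not depend on the atom, $\mu(|w_n|>2\varepsilon)\to0$. Lemma 3(ii) completes the proof. □

**Remark 1.** Theorem 1 applies in $\ell^2$ to the energies $\sum_{i,k}g_{ik}(v_i-v_k)$, where the $g_{ik}:\mathbb R\to[0,\infty]$ are convex and lower semicontinuous with $g_{ik}(0)=0$. In particular, alternating projections converge strongly for any two cones in $\ell^2$ defined by families of inequalities $v_i\le v_k$.

The next example shows that some condition on the measure is needed. It uses the reflection inequality familiar from the method of moving planes.

**Example 1.** Let $\rho$ be a weight with $\int_1^\infty\rho=1$. On $\Pi=\{(x,y)\in\mathbb R^2:x+y>2\}$ consider the measure
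$$d\nu=\tfrac12\rho\big(\tfrac{x+y}2\big)\,dx\,dy=\rho(t)\,dx\,dt,\qquad t=\tfrac{x+y}2.$$
Let $K_1\subset L^2(\nu)$ be the subspace of functions of $x$ alone, which we identify isometrically with $L^2(\mathbb R)$. Let
$$K_2=\{V\in L^2(\nu):V(x,y)\le V(y,x)\text{ for a.e. }x<y\}.$$
The projection onto $K_1$ is $P_1V(x)=\int_1^\infty V(x,2t-x)\rho(t)\,dt$. The projection $P_2$ onto $K_2$ replaces $V(x,y)$ and $V(y,x)$ by their mean when they are in the wrong order, and leaves them unchanged otherwise.

On $K_1$, the operator $A=I-P_1P_2=P_1(I-P_2)$ is nonexpansive. It is the gradient of
$$\Phi(v)=\tfrac12\operatorname{dist}(v,K_2)^2=\frac14\int_{x<y}\big((v(x)-v(y))^+\big)^2\,d\nu.\tag{10}$$
By (6), the functions $\Phi$, $I_{K_1}$ and $I_{K_2}$ are Dirichlet forms.

Let $U\in C_c^\infty(-1,1)$ be a nonzero, nonincreasing function of $|x|$, and put $u(s)=U(\cdot-s)$. If $x<y$, then $U(x-s)\ge U(y-s)$ when $t>s$, and the reverse inequality holds when $t<s$. Also $U(y-s)=U(x-(2t-s))$. Therefore
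$$Au(s)=\frac12\int_s^\infty\big(u(s)-u(2t-s)\big)\rho(t)\,dt.$$
Taylor's formula and (7) give
$$\|Au(s)+m(s)u'(s)\|\le\|U''\|\,m_2(s)\le\|U''\|\,s^{-2}m(s).\tag{11}$$
So Lemma 5 applies in $K_1$. Starting from $u(s_0)$ with $s_0$ large, strong convergence fails for the alternating projections, for the iterates of $J_1^A$, and for the trajectory of $A$.

This example can be transferred to every purely atomic measure not covered by Theorem 1.

**Theorem 2.** *Let $\mu$ be purely atomic, and assume that* (G) *fails. Then there exist:*

(i) *a closed subspace and a closed convex cone in $H$, whose projections are complete contractions, for which some sequence of alternating projections does not converge strongly;*

(ii) *a Dirichlet form $\Phi\ge0$ on $H$ with $\Phi(0)=0$, and $y_0\ge0$ in $D(\partial\Phi)$, such that neither $(J_1^{\partial\Phi})^ny_0$ nor the trajectory starting at $y_0$ converges strongly.*

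**Proof.** We first discretize Example 1. Partition $\mathbb R$ into consecutive intervals $Q_i$, $i\in\mathbb Z$, of length at most $1$. Choose them so that, for each $s\ge1$, every interval meeting $[s-1,s+1]$ has length at most $s^{-2}m(s)$. Let $E$ be the projection in $L^2(\mathbb R)$ that averages over these intervals. By Poincaré's inequality,
$$\|Eu(s)-u(s)\|\le\|U'\|\,s^{-2}m(s).\tag{12}$$

Let $H^\circ\subset L^2(\nu)$ consist of the functions that are constant on each cell $\Pi\cap(Q_i\times Q_k)$, and put $K_l^\circ=K_l\cap H^\circ$. The description of $P_2$ shows that $P_2H^\circ\subset H^\circ$. Hence the projections of $H^\circ$ onto $K_1^\circ$ and $K_2^\circ$ are $EP_1$ and $P_2$.

On $K_1^\circ$, the gradient of (10) is $A^\circ=EA=I-EP_1P_2$. Since $A$ is nonexpansive, (11) and (12) give
$$\|A^\circ Eu(s)+m(s)Eu'(s)\|\le(\|U'\|+\|U''\|)\,s^{-2}m(s).$$
The function $Eu(s)\ge0$ vanishes outside $[s-2,s+2]$ and has integral $\int U$, so its norm is at least $\frac12\int U$. All three parts of Lemma 5 therefore apply to $A^\circ$ and the curve $Eu$.

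Next we embed $H^\circ$ in $H$. For every $\delta>0$, the atoms of measure less than $\delta$ have infinite total measure. This remains true after a set of finite measure is removed. Given $a>0$, we can thus choose finitely many unused atoms, each smaller than $a/2$, with total measure in $[a/2,a)$. Repeating this with the remaining deficit produces a set of measure exactly $a$.

By induction, there are disjoint subsets of $X$ whose measures are those of the countably many cells. This identifies $H^\circ$ with the functions in $H$ that are constant on each of these subsets and zero elsewhere. The identification is isometric, preserves positivity, and commutes with $v\mapsto q(v)$ when $q(0)=0$.

Consequently $I_{K_1^\circ}$ and $I_{K_2^\circ}$ are Dirichlet forms on $H$, and (i) follows from Lemma 2. The function equal to (10) on $K_1^\circ$ and to $+\infty$ elsewhere is also a Dirichlet form. On $K_1^\circ$ it has the resolvents and trajectories of $A^\circ$, which proves (ii). □

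## 4. The case when the measure is not purely atomic

For these measures, every behaviour of a subdifferential on a separable Hilbert space can be reproduced by a Dirichlet form. The proof uses convex integral functionals on Gaussian space, which were studied for other purposes in [17].

**Theorem 3.** *Assume that $\mu$ is not purely atomic. There are a set $Y$ with $0<\mu(Y)<\infty$ and a linear isometry $W:\ell^2\to L^2(Y)\subset H$ with the following property. For every proper, convex, lower semicontinuous $\varphi$ on $\ell^2$, there is a Dirichlet form $\hat\varphi$ on $H$ such that*
$$J_\beta^{\partial\hat\varphi}\,W=W J_\beta^{\partial\varphi}\qquad\text{for all }\beta>0,\tag{13}$$
*and $W$ maps trajectories of $\partial\varphi$ to trajectories of $\partial\hat\varphi$. Moreover, $\hat\varphi(v+k1_Y)=\hat\varphi(v)$ for $k\in\mathbb R$. If $\varphi$ is the indicator function of a convex set, a convex cone or a subspace, then so is $\hat\varphi$.*

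**Proof.** Choose $Y$ of finite positive measure that contains no atom. After rescaling, we may assume that $\mu(Y)=1$. Then $Y$ carries independent standard Gaussian variables $g_1,g_2,\dots$, and we put $Wx=\sum x_ig_i$. Functions on $Y$ are extended by zero.

Let $\mathbb D\subset L^2(Y)$ be the associated Gaussian Sobolev space $\mathbb D^{1,2}$, with gradient $\nabla:\mathbb D\to L^2(Y;\ell^2)$. We use the following standard facts [18, Section 1.2]. If $x\in\ell^2$, $v\in\mathbb D$ and $q$ is as in (5), then $1_Y$, $Wx$ and $q(v)$ belong to $\mathbb D$, and
$$\nabla1_Y=0,\qquad\nabla Wx=x,\qquad\nabla q(v)=q'(v)\nabla v,\qquad\langle Wx,v\rangle=\int_Y\langle x,\nabla v\rangle_{\ell^2}\,d\mu.\tag{14}$$

Define $\Psi(v)=\int_Y\varphi(\nabla v)\,d\mu$ for $v\in\mathbb D$, and $\Psi=+\infty$ elsewhere in $H$. The integral makes sense because $\varphi$ has a continuous affine minorant. By (6) and (14), $\Psi$ is convex, satisfies (5), and is invariant under adding multiples of $1_Y$.

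If $x^*\in\partial\varphi(x)$, then (14) gives, for $v\in\mathbb D$,
$$\Psi(v)\ge\varphi(x)+\int_Y\langle x^*,\nabla v-x\rangle_{\ell^2}\,d\mu=\Psi(Wx)+\langle Wx^*,v-Wx\rangle.\tag{15}$$
Let $\hat\varphi$ be the lower semicontinuous envelope of $\Psi$. The right-hand side of (15) is continuous in $v$, and the graph of $\partial\varphi$ is nonempty. Hence $\hat\varphi$ is proper, and
$$x^*\in\partial\varphi(x)\quad\Longrightarrow\quad Wx^*\in\partial\hat\varphi(Wx).$$
This gives (13) and the assertion about trajectories.

Convexity and the invariance pass to the envelope. So does (5), because $v\mapsto q(v)$ is continuous on $H$. Finally, if $\varphi=I_C$, then $\hat\varphi$ is the indicator function of the closure of $\{v\in\mathbb D:\nabla v\in C\text{ a.e.}\}$. This set is a cone, or a subspace, whenever $C$ is. □

We can now give the full characterization.

**Theorem 4.** *For a σ-finite measure $\mu$, the following are equivalent.*

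(a) *Condition* (G) *holds.*

(b) *Under (3), the sequence (1)–(2) converges strongly for all completely accretive maximal monotone operators $A$, $B$ and all $x_0$.*

(c) *Alternating projections onto a closed subspace and a closed convex cone converge strongly from every starting point whenever both projections are complete contractions.*

(d) *The sequence (4) converges strongly for every $y_0$ whenever $A$ is the subdifferential of a Dirichlet form with a nonnegative minimizer.*

(e) *Every trajectory of $\partial\Phi$ converges strongly whenever $\Phi$ is a Dirichlet form with a minimizer.*

**Proof.** By Theorem 1, (a) implies (b) and (e). Statements (c) and (d) are special cases of (b). For (d), note that $v\mapsto v^+$ is a complete contraction, since $v^+-w^+$ lies pointwise between $0$ and $v-w$.

Assume now that (G) fails. We show that (c), (d) and (e) all fail. Observe that if $A$ is completely accretive, $0\in A0$ and $y_0\ge0$, then order preservation reduces (4) to $y_n=(J_1^A)^ny_0$. So Theorem 2 settles the purely atomic case.

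If $\mu$ is not purely atomic, identify the separable spaces of Example 1 with $\ell^2$. Theorem 3, applied to $I_{K_1}$ and $I_{K_2}$, disproves (c). Applied to the function $\varphi$ given by (10), it disproves (e).

It also gives $v\in L^2(Y)$ whose orbit under $J=J_1^{\partial\hat\varphi}$ does not converge strongly. The points with a strongly convergent orbit form a closed set, because $J$ is nonexpansive. For large $k$, the orbit of $v_k=\max\{v,-k\}$ therefore does not converge strongly either. Now $y_0=v_k+k1_Y$ is nonnegative, $J^ny_0=J^nv_k+k1_Y$, and $0\in\partial\hat\varphi(0)$. This disproves (d). □

## 5. Applications to variational inequalities

Lebesgue measure does not satisfy (G), but the operators constructed so far are not differential operators on Euclidean domains. We now consider that case.

Let $\Omega\subset\mathbb R^N$ be a nonempty connected open set, with no assumption on its boundary, and let $H=L^2(\Omega)$. A *locally coercive integrand* is a function $j:\Omega\times\mathbb R^N\to[0,\infty)$, measurable in $x$ and convex in $\xi$, such that
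$$j(x,0)=0,\qquad j(x,\xi)\ge\tfrac12c(x)|\xi|^2$$
for some continuous $c:\Omega\to(0,\infty)$. Given $f\in H$, put
$$\Phi(v)=\int_\Omega\big(j(x,\nabla v)-fv\big)\,dx\quad\text{for }v\in H\cap H^1_{\rm loc}(\Omega),\tag{16}$$
and $\Phi=+\infty$ otherwise.

An $L^2$-convergent sequence on which $\Phi$ is bounded above converges weakly in $H^1$ on relatively compact subdomains. It follows that $\Phi$ is lower semicontinuous. By the chain rule and (6), it is a Dirichlet form.

Let $A=\partial\Phi$ and $B=\partial I_K$, where $K=\{v\in H:v\ge0\}$. The set $F$ consists of the nonnegative minimizers of $\Phi$. These solve the variational inequality $0\in Av+\partial I_K(v)$. If $a=\nabla_\xi j$ exists, they are the variational solutions of
$$-\operatorname{div}a(x,\nabla v)=f\ \text{ in }\Omega,\qquad a(x,\nabla v)\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad v\ge0.$$
The Neumann case of [4, Example 2] corresponds to $j=\frac12|\xi|^2$ on a smooth bounded domain. We do not consider the nonlinear boundary conditions allowed there. In this section the iterates (1)–(2) are denoted by $v_n$.

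**Theorem 5.** *Assume that $N=1$ or $|\Omega|<\infty$. For every locally coercive integrand and every $f\in H$, condition (3) implies that $(v_n)$ converges strongly to a point of $F$.*

**Proof.** By Lemma 4, we may assume that the errors vanish. Let $p\in F$ be the weak limit, and put
$$w_n=v_n-p,\qquad d_n=\|w_{n-1}\|^2-\|w_n\|^2.$$
Then $w_n\ll w_0$, $d_n\ge0$ and $\sum d_n<\infty$. By Lemma 3(ii), it suffices to prove that $w_n\to0$ in measure on $\Omega$.

For odd $n=2k+1$, the vectors $v_n^*=(w_{n-1}-w_n)/\beta_k\in\partial\Phi(v_n)$ are bounded, and $\Phi(v_n)\le\Phi(p)+\langle v_n^*,w_n\rangle$. So these $v_n$ are bounded in $H^1_{\rm loc}(\Omega)$. For even $n$ we have $|w_n|\le|w_{n-1}|$ pointwise, because $p\ge0$. By Rellich's theorem, $w_n\to0$ in $L^2_{\rm loc}(\Omega)$. Hence
$$w_n\to0\text{ in measure on every subset of }\Omega\text{ of finite measure.}\tag{17}$$
This settles the case $|\Omega|<\infty$.

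Now let $N=1$, and extend the $w_n$ by zero to $\mathbb R$. We must prevent the sets $\{|w_n|\ge\varepsilon\}$ from escaping to infinity. We do so with an almost decreasing quantity, in the spirit of the lap number [19].

Fix $\varepsilon>0$. Choose an even $C^2$ function $h:\mathbb R\to[0,2]$ such that $h(0)=0$, $h(r)=2$ for $|r|\ge\varepsilon$, and $h'(r)=0$ whenever $h(r)=1$. Put $L=\max|h''|$ and $M=\frac L2\|w_0\|^2$, so that $\int h(w_n)\le M$. For $R>0$ let $\chi(r)=\min\{1,(|r|-R)^+\}$, and define
$$G_n(x)=x-\int_{-\infty}^xh(w_n),\qquad V_n=\int_{\mathbb R}\chi(G_n)\,(h(w_n)-1)^+\,dx.$$
We claim that, for every $R$,
$$V_n\le V_{n-1}+\tfrac L2(1+M)\,d_n.\tag{18}$$

Suppose first that $n$ is even. From $|h'(r)|\le L|r|$ and $|w_n|\le|w_{n-1}|$ we get $\int|h(w_n)-h(w_{n-1})|\le\frac L2d_n$. Hence $|G_n-G_{n-1}|\le\frac L2d_n$. Since $\chi$ is $1$-Lipschitz and $0\le\chi\le1$, (18) follows.

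Suppose next that $n$ is odd, so that $w_n$ is locally absolutely continuous on the interval $\Omega$. Let $\zeta\in H\cap H^1_{\rm loc}(\Omega)$ satisfy $|\zeta'|\le|w_n'|$, and put $\eta=\frac12(w_n\pm\zeta)$. Then $\eta'$ lies between $0$ and $w_n'$, so (6) gives
$$\Phi(v_n-\eta)+\Phi(p+\eta)\le\Phi(v_n)+\Phi(p).$$
Since $p$ is a minimizer, $\Phi(v_n-\eta)\le\Phi(v_n)$, and therefore $\langle v_n^*,\eta\rangle\ge0$. Using both signs, we obtain
$$|\langle w_{n-1}-w_n,\zeta\rangle|\le\langle w_{n-1}-w_n,w_n\rangle.\tag{19}$$

Let $\sigma:\Omega\to[-1,1]$ be measurable, and constant on every interval on which $h'(w_n)$ has no zero. Then $\zeta=\sigma h'(w_n)/L$ satisfies $|\zeta|\le|w_n|$ and $|\zeta(x)-\zeta(y)|\le\int_x^y|w_n'|$ for $x<y$. To see the second inequality, split $[x,y]$ at a zero of $h'(w_n)$, if there is one. So (19) applies, and Taylor's formula gives
$$\Big|\int\sigma\,\big(h(w_{n-1})-h(w_n)\big)\Big|\le L\langle w_{n-1}-w_n,w_n\rangle+\tfrac L2\|w_{n-1}-w_n\|^2=\tfrac L2d_n.\tag{20}$$

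The open set $\{x\in\Omega:h(w_n)>1\}$ has finite measure. Let $(a_i,b_i)$ be its components. At each endpoint that lies in $\Omega$ we have $h(w_n)=1$, and hence $h'(w_n)=0$. Thus (20) applies to $\sigma=1_{(-\infty,a_i)}$, and to $\sigma=\sum_i\pm1_{(a_i,b_i)}$ with arbitrary signs. With $D=G_n-G_{n-1}$, this gives
$$|D(a_i)|\le\tfrac L2d_n,\qquad\sum_i|D(b_i)-D(a_i)|\le\tfrac L2d_n.\tag{21}$$

The numbers $\ell_i=G_n(a_i)-G_n(b_i)$ are positive, and their sum is at most $M$. The contribution of $(a_i,b_i)$ to $V_n$ is $\int_{G_n(b_i)}^{G_n(a_i)}\chi$. Translating the interval of integration by $-D(a_i)$, and then adjusting its lower endpoint, we find
$$\int_{G_n(b_i)}^{G_n(a_i)}\chi\le\int_{G_{n-1}(b_i)}^{G_{n-1}(a_i)}\chi+\ell_i|D(a_i)|+|D(b_i)-D(a_i)|.$$
The integral on the right equals $\int_{a_i}^{b_i}\chi(G_{n-1})(h(w_{n-1})-1)\,dx$, and these integrals sum to at most $V_{n-1}$. Together with (21), this proves (18).

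Finally, $|G_n(x)-x|\le M$, so $\chi(G_n(x))=1$ for $|x|\ge R+M+1$. For $n\ge k$, (18) therefore yields
$$\big|\{|x|\ge R+M+1:\ |w_n(x)|\ge\varepsilon\}\big|\le V_n\le V_k+\tfrac L2(1+M)\sum_{i>k}d_i.$$
The last term is small for large $k$. For fixed $k$, dominated convergence gives $V_k\to0$ as $R\to\infty$. Combining this with (17), we get $|\{|w_n|\ge\varepsilon\}|\to0$. □

To treat all remaining domains, we need a geometric lemma. Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{N-1}$ and $Z=\{x_1\ge0,\ |x'|\le1\}$.

**Lemma 6.** *Let $N\ge2$ and $|\Omega|=\infty$. There is a smooth embedding $\psi$ of a neighbourhood of $Z$ into $\Omega$ such that $|\det D\psi|=1$ and $\psi|_Z:Z\to\Omega$ is proper.*

**Proof.** We use the following theorem of Greene and Shiohama [20]. Let two positive smooth volume forms on a connected noncompact oriented manifold have the same total volume, possibly infinite. Suppose that each end has a neighbourhood of finite volume for one form if and only if it has one for the other. Then a diffeomorphism carries one form to the other.

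Exhaust $\Omega$ by compact $N$-dimensional submanifolds with boundary $C_k$. Each $\Omega\setminus C_k$ has finitely many components, so we can choose nested components $\Omega_1\supset\Omega_2\supset\cdots$ of infinite measure. They define an end.

Give $\Omega$ a complete Riemannian metric, and join a fixed point to a point of each $\Omega_l$ by a minimizing unit speed geodesic. A subsequence converges to a minimizing ray $\Gamma$. The geodesics with $l\ge k$ avoid $C_k$ after a time independent of $l$, and from then on they lie in $\Omega_k$. Hence $\Gamma$ eventually lies in every $\Omega_k$.

A thin tubular neighbourhood of $\Gamma((0,\infty))$ gives an embedding $\psi_0:(-2,\infty)\times\mathbb R^{N-1}\to\Omega$ with $\psi_0(x)$ within distance $1$ of $\Gamma(x_1+2)$. It is proper on $Z_1=\{x_1\ge-1,\ |x'|\le2\}$. It also maps all but a compact part of $Z_1$ into any given $\Omega_k$.

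Using a cutoff function, choose a smooth volume form $\tau$ on $\Omega$ as follows. Near $\psi_0(Z)$ it is the image of Lebesgue measure under $\psi_0$, and outside $\psi_0(Z_1)$ it is Lebesgue measure. Both $\tau$ and Lebesgue measure give every $\Omega_k$ infinite volume, and they coincide near every other end. So some diffeomorphism $\vartheta$ of $\Omega$ carries $\tau$ to Lebesgue measure. Take $\psi=\vartheta\circ\psi_0$. □

**Theorem 6.** *Assume that $N\ge2$ and $|\Omega|=\infty$, and let $f=0$. There are a locally coercive integrand $j$ and a nonnegative $y_0\in C_c^\infty(\Omega)$ such that both the sequence (4) and the trajectory of $A$ starting at $y_0$ converge to $0$ weakly but not strongly. The integrand can be chosen of class $C^1$ in $\xi$, with $a=\nabla_\xi j$ satisfying*
$$|a(x,\xi)-a(x,\eta)|\le|\xi-\eta|,\qquad(a(x,\xi)-a(x,\eta))\cdot(\xi-\eta)\ge c(x)|\xi-\eta|^2\tag{22}$$
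*for a smooth positive function $c$.*

**Proof.** Let $U\in C_c^\infty(\{|x|<1\})$ be a nonzero, nonincreasing function of $|x|$. For $s\ge1$ put $U_s(x)=U(x_1-s,x')$. Its support lies in the interior of $Z$, and
$$\nabla U_s=-g_s\,(x_1-s,x')\quad\text{for some function }g_s\ge0.$$
For $t\ge1$ define a bounded vector field on $Z$ by
$$b_t(x)=\Big(-|x'|,\ (x_1-t)\frac{x'}{|x'|}\Big)\quad\text{if }x_1\le t+1\text{ and }x'\ne0,$$
and $b_t=0$ otherwise.

Where $x_1\le t+1$, we have $b_t\cdot\nabla U_s=(t-s)g_s|x'|$. Thus $(b_t\cdot\nabla U_s)^+=0$ for $t\le s$. For $t>s$, the support of $U_s$ lies in $\{x_1\le t+1\}$, and
$$(b_t\cdot\nabla U_s)^+\,b_t=(t-s)\big(x'\cdot\nabla'U_s,\ -(x_1-t)\nabla'U_s\big).$$
Here $\nabla'$ and, below, $\Delta'$ act in the variable $x'$. This vector field is smooth and compactly supported.

Taking the divergence in $x'$ of the identity $x'\partial_1U_s=(x_1-s)\nabla'U_s$ gives
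$$(N-1)\partial_1U_s+x'\cdot\nabla'\partial_1U_s=(x_1-s)\Delta'U_s.$$
Since $\partial_sU_s=-\partial_1U_s$, it follows that
$$\operatorname{div}\big[(b_t\cdot\nabla U_s)^+b_t\big]=(N-1)(t-s)\,\partial_sU_s+(t-s)^2\Delta'U_s,\qquad t>s.\tag{23}$$

We now move these objects to $\Omega$, using the map $\psi$ of Lemma 6. For a function $V$ and a vector field $b$ on $Z$, put $\psi_*V=V\circ\psi^{-1}$ and $\psi_*b=(D\psi\,b)\circ\psi^{-1}$, both extended by zero. The chain rule gives $\psi_*b\cdot\nabla\psi_*V=\psi_*(b\cdot\nabla V)$. Because $\psi$ preserves volume, $\psi_*$ preserves the $L^2$ norm of functions. For the same reason, it commutes with the divergence on smooth fields supported in the interior of $Z$.

Put $u(s)=\psi_*U_s$ and $\tilde b_t=\psi_*b_t$. The numbers $\|\tilde b_t\|_\infty$ are locally bounded in $t$, so there is a weight $\rho$ with $\int_1^\infty\rho(t)\|\tilde b_t\|_\infty^2\,dt\le\frac12$.

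Let $(\chi_i)_{i\ge1}$ be a locally finite partition of unity in $C_c^\infty(\Omega)$. Since $\psi|_Z$ is proper, each $\chi_i\nabla u(s)$ vanishes for large $s$. So there are $c_i\in(0,\frac12]$ with $c_i\|\operatorname{div}(\chi_i\nabla u(s))\|\le2^{-i}s^{-2}m(s)$ for all $s\ge1$. The function $c=\sum c_i\chi_i$ is smooth, takes values in $(0,\frac12]$, and satisfies
$$\|\operatorname{div}(c\nabla u(s))\|\le s^{-2}m(s).\tag{24}$$

Define
$$j(x,\xi)=\frac12\int_1^\infty\big((\tilde b_t(x)\cdot\xi)^+\big)^2\rho(t)\,dt+\frac12c(x)|\xi|^2.$$
This is a locally coercive integrand, and (22) holds by the choice of $\rho$ and $c$. Since $\Omega$ is connected and has infinite measure, $0$ is the only minimizer of (16). By Lemma 1, the sequence (4) and all trajectories converge weakly to $0$.

The field $a(x,\nabla u(s))$ is smooth and compactly supported in $\Omega$. Convexity of $j$ and an integration by parts show that $z(s):=-\operatorname{div}a(x,\nabla u(s))$ belongs to $Au(s)$. By (23),
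$$z(s)=-(N-1)m(s)u'(s)-m_2(s)\,\psi_*\Delta'U_s-\operatorname{div}(c\nabla u(s)).$$
In view of (7) and (24), condition (8) holds with $\kappa=N-1>0$.

The norms of $u(s)$ and $u''(s)$ are constant, and $u(s)$ and $u(t)$ have disjoint supports for $|s-t|\ge2$. So Lemma 5 applies. Take $y_0=u(s_0)$ with $s_0$ large. Since $y_0\ge0$ and $0\in A0$, the sequence (4) is $(J_1^A)^ny_0$. Neither this sequence nor the trajectory converges strongly. □

**Remark 2.** The integrand in Theorem 6 is not even in $\xi$, and it cannot be. For even $\Phi$, trajectories and proximal iterates converge strongly [10,16]. The dimension enters through the drift coefficient $N-1$ in (23), which vanishes in the one dimension where Theorem 5 excludes a counterexample on every domain.
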